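# Strict Incentives for Subjective Evaluations with Private Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Radanovic and Faltings (2015) showed that honest evaluations can be strictly elicited from agents with private beliefs if all agents form their evaluations in the same way, but not if they differ arbitrarily. They asked what happens in between. We answer this question for populations in which each agent's distribution of evaluations is a private distortion of an unknown reference distribution. There are $n\ge 3$ possible evaluations, and beliefs are restricted only by stochastic relevance.

First, we construct a minimal mechanism that tolerates arbitrary private multiplicative biases, that is, the polytomous Rasch model. It uses two objects and more than $n(n-1)$ agents. When the others are honest, no misreport is profitable, and every lie about a single object and every relabeling of the scale is strictly costly.

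Second, we show that biases are the exact limit for minimal mechanisms in which all agents evaluate the same objects, however many. If any other distortion is admitted alongside undistorted agents, no such mechanism makes every single-object lie costly. For $n\ge4$ and continuous distortions, this remains true when prediction reports or any other messages are allowed.

## Introduction

Review sites, peer grading systems and labeling platforms collect judgments that nobody can verify. Peer prediction rewards such judgments by comparing them with one another (Miller, Resnick, and Zeckhauser 2005; Prelec 2004). The comparison is difficult because people use a rating scale differently. Three stars are praise from a harsh reviewer and a complaint from a lenient one, and a reviewer who knows that she is harsh may gain by adjusting her ratings.

Radanovic and Faltings (2015) settled the two extremes. For a homogeneous population they gave a strictly truthful mechanism that knows nothing about the agents' beliefs and is *minimal*, meaning that it asks only for evaluations. For an arbitrarily heterogeneous population they showed that strict truthfulness is impossible. They named the settings in between as the main direction for future work. Existing approaches fall into the following groups.

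*Homogeneous* mechanisms, such as that of Kamble et al. (2015), keep the assumption that all agents sample from the same distribution.

*Correlation-based* mechanisms need to know which evaluations are positively correlated (Dasgupta and Ghosh 2013; Shnayder et al. 2016). These signs can vary between reviewers. They can be learned from many objects, for example by clustering the agents, which gives approximate guarantees (Agarwal et al. 2017).

*Information-based* mechanisms allow arbitrary heterogeneity. The determinant mechanism of Kong (2020) is dominantly truthful with $2n$ objects, and this number is optimal (Aznag et al. 2026; Kong 2026). However, it pays the same when an agent relabels the scale. It also gives no incentive when objects have fewer than $n$ underlying states.

*Comparison-based* mechanisms elicit binary signals through bets on two items (Baillon and Xu 2021), or rankings from heterogeneous agents whose signals respect a common order (Chen et al. 2026). They do not elicit the evaluations themselves on a larger scale.

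There are also geometric descriptions of the belief classes that permit strict truthfulness, for one object (Frongillo and Witkowski 2017) and for mechanisms that score each report separately (Zheng, Yu, and Chen 2021). These do not say which differences between agents can be tolerated when an agent's reports are scored jointly.

We describe an agent by a map that distorts a reference distribution of evaluations, and ask which families of maps permit strict truthfulness under all stochastically relevant beliefs. Strictness includes the requirement that every lie about a single object is costly. A *bias* multiplies the probability of each evaluation by a private positive weight and renormalizes. For $n\ge3$ and families that include the undistorted agent, we obtain the following answer.

- If an agent evaluates one object, a minimal mechanism tolerates no distortion at all.
- If more than $n(n-1)$ agents evaluate the same two objects, one minimal mechanism tolerates all biases at once, however large.
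- If all agents evaluate the same objects, no number of objects or agents lets a minimal mechanism tolerate anything else. For $n\ge4$ and continuous distortions, additional reports do not help either.

Biased populations form the polytomous model of Rasch (1961), which includes the partial credit model of Masters (1982). Rasch models have long been singled out because rater parameters can be removed by conditioning (Andersen 1977). Our results characterize the same model through incentives.

Several ingredients are borrowed. Conditioning on a rater's unordered pair of answers is Rasch's idea, and a similar conditioning appears in the analysis of Chen et al. (2026). From Radanovic and Faltings (2015) we take two devices: estimating a quadratic score from two samples, and paying only when every answer occurs twice. Scoring an agent through peers who gave her answer is also the principle of choice-matching (Cvitanić et al. 2019).

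## The Setting

Evaluations take values in a set $\{x,y,z,\dots\}$ of size $n\ge3$. Let $\Delta$ be the set of fully mixed distributions on it. Each object has a state $\omega$ from a finite set, drawn independently from a fully mixed prior $R$. Each state has a *reference distribution* $q^\omega\in\Delta$.

A *distortion* is any map $\phi:\Delta\to\Delta$. An agent of *type* $\phi$ draws her evaluation of an object in state $\omega$ from $\phi(q^\omega)$. Given states and types, all evaluations are independent. A *reference agent* is one whose type is the identity map $\mathrm{id}$.

A population is described by a family $\Phi$ of possible types, and we always assume $\mathrm{id}\in\Phi$. The homogeneous case is $\Phi=\{\mathrm{id}\}$. The impossibility proof of Radanovic and Faltings (2015) corresponds to adding a type that exchanges two evaluations.

Each agent knows her own type and holds a private *belief*. It consists of a set of states, a prior, the reference distributions, and a distribution of the other agents' types in $\Phi$ that is independent of the states. Different agents' beliefs need not be related. We require only *stochastic relevance*:

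$$\text{for all } x\ne z,\quad q^\omega_x/q^\omega_z \text{ is not constant in }\omega .$$

This is the usual condition that different evaluations give a reference agent different predictions about a reference peer. Indeed, the predictions after $x$ and $z$ agree exactly when $q_x/\mathbb E q_x-q_z/\mathbb E q_z$ is orthogonal under $R$ to every $q_y$. In that case it is orthogonal to itself, and hence zero.

A *mechanism* has finitely many agents and objects, and assigns a fixed nonempty set of objects to each agent. Agents see all their evaluations, submit reports and receive possibly random payments. The mechanism may depend on $\Phi$, but not on types or beliefs. It has *shared objects* if every agent evaluates every object, as is usual in multi-task peer prediction.

**Definition 1.** *A mechanism is strictly truthful for $\Phi$ if the following hold for every agent, type and belief when the other agents are honest.*

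- **(T1)** *Whatever she has observed, no report has a higher expected payment than the honest one.*
- **(T2)** *Whatever she has observed, every report that is false for exactly one object has a strictly lower expected payment.*
- **(T3)** *If she passes her evaluation of each object $o$ through a possibly random map $\sigma_o$, independently across objects, her ex ante payment is strictly lower unless every $\sigma_o$ is the identity.*

For an agent with one object, this is ordinary strict Bayes-Nash incentive compatibility. Condition (T3) is the usual notion for several objects (Zheng, Yu, and Chen 2021), and it rules out relabeling. Proposition 1 explains why we do not ask for strictness against every joint misreport. Our mechanism satisfies all three conditions, while our impossibility results use only (T2).

### Quadratic Scoring Rule

For a question with two answers, the quadratic scoring rule pays

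$$S(F)=1-(1-F)^2,$$

where $F$ is the probability that was assigned to the correct answer. We apply it to the following question: given the states of two objects, which object has which state?

For an ordered pair of states $s=(\omega,\omega')$, write $\bar s=(\omega',\omega)$. A *forecast* is a function $F$ from ordered pairs to $[0,1]$ with $F(s)+F(\bar s)=1$.

**Lemma 1.** *Let $P$ be a fully mixed distribution on ordered pairs, let $\rho(s)=P(s)/(P(s)+P(\bar s))$, and let $\pi(s)=\pi(\bar s)$ for all $s$. Every forecast $F$ satisfies*

$$\sum_s P(s)\pi(s)\big[S(\rho(s))-S(F(s))\big]=\sum_s P(s)\pi(s)\big(\rho(s)-F(s)\big)^2 .$$

*Proof.* We have $S(\rho)-S(F)=(\rho-F)^2+2(1-\rho)(\rho-F)$. The factor

$$\pi(s)P(s)(1-\rho(s))=\pi(s)\frac{P(s)P(\bar s)}{P(s)+P(\bar s)}$$

is unchanged when $s$ is replaced by $\bar s$, while $\rho-F$ changes sign. So the second term contributes zero to the sum. □

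## Biased Populations

**Definition 2.** *The bias with weights $b\in(0,\infty)^n$ is the distortion*

$$\beta_b(q)_x=\frac{b_xq_x}{\sum_y b_yq_y}.$$

*The family of all biases is denoted by $\mathcal B$.*

Weights that decrease along the scale describe a harsh agent. Large weights at both ends describe an agent who favors extreme ratings. On any one object, a suitable bias produces any distribution in $\Delta$.

What biased agents have in common appears when they evaluate two objects. Let $Z_b(\omega)=\sum_y b_yq_y^\omega$. If the states are $s=(\omega,\omega')$, an agent with weights $b$ observes $(x,y)$ with probability

$$P_b(x,y\mid s)=\frac{b_xb_y\,q_x^\omega q_y^{\omega'}}{Z_b(\omega)Z_b(\omega')} .$$

Therefore $P_b(x,y\mid\bar s)=P_b(y,x\mid s)$, and

$$\frac{P_b(x,y\mid s)}{P_b(x,y\mid s)+P_b(y,x\mid s)}
=\frac{q_x^\omega q_y^{\omega'}}{q_x^\omega q_y^{\omega'}+q_y^\omega q_x^{\omega'}}
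=:\rho_{xy}(s) \tag{1}$$

does not depend on $b$.

Equation (1) has two readings. It is the forecast that any biased agent makes after observing $(x,y)$. For $x\ne y$, it is also the probability that a peer who used the two evaluations $x$ and $y$ used them in that order. The mechanism can thus sample the agent's forecast from peers whose biases are unrelated to hers.

### Pair Matching with Private Biases

**Pair Matching.** There are two objects and $N+1$ agents, where $N\ge n(n-1)$.

1. Every agent reports an ordered pair of evaluations, one for each object.
2. For agent $a$, call the $N$ other reports *pair-mixed* if every set $\{x,y\}$ of two distinct evaluations is used by at least two of them. If they are not pair-mixed, pay her $0$.
3. Otherwise, if she reported two equal evaluations, pay her $3/4$.
4. Otherwise, let her report be $(z,w)$. Draw two distinct peers uniformly from those who reported $(z,w)$ or $(w,z)$. Pay her $0$ if both reported $(w,z)$, and $1$ if not.

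For example, take three evaluations and two states, with reference distributions $(1,2,6)/9$ for a good object and $(1,1,1)/3$ for a poor one. An agent with weights $(100,10,1)$ mostly gives the lowest rating, and an agent with weights $(1,10,100)$ mostly gives the highest. Suppose that the two objects are in different states. After observing $(2,1)$, both agents assign probability $2/3$ to the first object being the good one. After $(3,1)$, both assign $6/7$. Either agent who exaggerates $(2,1)$ into $(3,1)$ is scored on the wrong forecast. She loses $(6/7-2/3)^2$, conditional on different states and pair-mixed reports.

**Theorem 1.** *Pair Matching is strictly truthful for $\mathcal B$. An agent who observes $(x,y)$ strictly prefers honesty to reporting $(z,w)$, unless*

$$\frac{q^\omega_xq^\omega_w}{q^\omega_yq^\omega_z}\ \text{ is constant in }\omega. \tag{2}$$

*Proof.* Fix the states $s$ and the weights of all peers. Since $P_b(x,y\mid\bar s)=P_b(y,x\mid s)$, each peer's unordered pair has the same distribution under $s$ as under $\bar s$. The test in step 2 and the draw in step 4 use the peers' reports only through these unordered pairs.

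Let $\pi(s)$ be the probability of passing step 2, averaged over the peers' weights. Then $\pi(s)=\pi(\bar s)$. Also $\pi(s)>0$, because $N\ge n(n-1)$ and all distributions are fully mixed.

Suppose that the agent reports $(z,w)$ with $z\ne w$. Condition on the peers' weights, their unordered pairs and the draw. By (1), the two selected peers independently report $(w,z)$ with probability $1-\rho_{zw}(s)$ each. Her expected payment given $s$ is therefore

$$\pi(s)\,S(\rho_{zw}(s)). \tag{3}$$

This also holds for $z=w$, since $\rho_{zz}=1/2$ and $S(1/2)=3/4$.

If her weights are $b$ and she observed $(x,y)$, her posterior is $P(s)\propto R(\omega)R(\omega')P_b(x,y\mid s)$. By (1), $P(s)/(P(s)+P(\bar s))=\rho_{xy}(s)$. Lemma 1 shows that reporting $(z,w)$ costs her

$$\sum_sP(s)\pi(s)\big(\rho_{xy}(s)-\rho_{zw}(s)\big)^2\ \ge\ 0 .$$

This proves (T1).

For $s=(\omega,\omega')$, put $L_x=q_x^\omega/q_x^{\omega'}$, so that $\rho_{xy}(s)=L_x/(L_x+L_y)$. The cost is zero exactly when $L_x/L_y=L_z/L_w$ for every $s$, which is (2). If exactly one evaluation is misreported, (2) contradicts stochastic relevance. This proves (T2).

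For (T3), suppose that maps $\sigma_1,\sigma_2$ cause no loss, and fix $s$. Every pair $(x,y)$ is observed with positive probability. Hence $L_z/L_x=L_w/L_y$ whenever $\sigma_1$ can send $x$ to $z$ and $\sigma_2$ can send $y$ to $w$. All these ratios therefore equal one constant $c$. Choosing $x$ with the largest $L_x$ gives $c\le1$, and choosing the smallest gives $c\ge1$. Thus $L_z=L_x$ and $L_w=L_y$. Since $s$ was arbitrary, stochastic relevance gives $z=x$ and $w=y$. □

Payments lie in $[0,1]$, so they can be scaled to any budget. The proof uses only the symmetry of the prior on pairs of states, so the two states may also be correlated.

Condition (2) leaves some ties, for example between $(x,x)$ and $(z,z)$. With two shared objects, none of them can be avoided.

**Proposition 1.** *Consider any minimal mechanism with two shared objects that satisfies (T1) for $\mathcal B$. If (2) holds, an agent who observes $(x,y)$ is indifferent between honesty and reporting $(z,w)$.*

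*Proof.* Replace her prior by $R'(\omega)\propto R(\omega)q_y^\omega/q_w^\omega$, and keep her type and the rest of her belief. By (2), observing $(z,w)$ under $R'$ gives the same posterior on both objects as observing $(x,y)$ under $R$. By (T1), both reports are optimal for this posterior. □

We next consider coordinated deviations and errors in the model. A strategy is *symmetric* if exchanging the two evaluations exchanges the two reports in distribution. This excludes coordination on the identity of an object, as is standard. Peers come from a *pool* if their types and strategies are drawn independently from one distribution, independently of the states.

**Proposition 2.** *Suppose that all agents are biased and that peers come from a pool. Let $p>0$ be the smallest probability, over all $s$ and $x\ne y$, that an honest peer uses $\{x,y\}$. Let $\delta=n(n-1)(1-p)^{\lfloor N/2\rfloor}$.*

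*If the peers use symmetric strategies, the agent earns ex ante at most $\delta$ more than under universal honesty, whatever her own strategy. If she applies the same random map $\sigma$ independently to both objects, and $\sigma$ is not a permutation, she earns at least $\gamma-\delta$ less. Here $\gamma>0$ depends neither on $N$ nor on the peers' strategies.*

*Proof.* Given $s$, the peers' reports are independent with a common law $\tilde P$, and $\tilde P(z,w\mid\bar s)=\tilde P(w,z\mid s)$. The derivation of (3) shows that report $(z,w)$ earns $\tilde\pi(s)S(F_{zw}(s))$, where $\tilde\pi(s)=\tilde\pi(\bar s)\le1$ and

$$F_{zw}(s)=\frac{\tilde P(z,w\mid s)}{\tilde P(z,w\mid s)+\tilde P(w,z\mid s)}. \tag{4}$$

We set $F_{zw}(s)=1/2$ if the denominator vanishes. Each $F_{zw}$ is a forecast.

Let $X$ be the agent's pair of evaluations, $Y$ her report, and $V=\mathbb E\,S(\rho_X(s))$. By Lemma 1 with $\pi=1$, she earns at most

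$$V-\mathbb E\big(\rho_X(s)-F_Y(s)\big)^2 .$$

Under universal honesty, step 2 fails only if some set $\{x,y\}$ is missing from one of two fixed halves of the peers. This has probability at most $\delta$, so she then earns at least $V-\delta$. The first claim follows.

If $\sigma$ is not a permutation, it can send two evaluations $x\ne z$ to the same report. Fix any $y$ and an $s$ with $\rho_{xy}(s)\ne\rho_{zy}(s)$. The observations $(x,y)$ and $(z,y)$ each lead to a common report with positive probability. For every number $F$,

$$(\rho_{xy}(s)-F)^2+(\rho_{zy}(s)-F)^2\ge\tfrac12(\rho_{xy}(s)-\rho_{zy}(s))^2 .$$

This bounds $\mathbb E(\rho_X-F_Y)^2$ below by a constant $\gamma>0$ as required. □

**Proposition 3.** *Suppose that honest peers come from a pool. Suppose also that for every type $\phi$ there is a bias $\beta$ with $|\log(\phi(q)_x/\beta(q)_x)|\le\varepsilon$ for all $q$ and $x$. Then no misreport in Pair Matching gains more than $4\varepsilon^2$.*

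*Proof.* Let the agent observe $(x,y)$, and let $\rho$ be the forecast that Lemma 1 associates with her posterior. The log-odds of $\rho$ and of the forecast $F_{xy}$ in (4) are each within $4\varepsilon$ of those of $\rho_{xy}$. The logistic function has slope at most $1/4$, so $|\rho-F_{xy}|\le2\varepsilon$. By Lemma 1, no forecast earns more than $\rho$, and the honest report earns at most $4\varepsilon^2$ less. □

## Heterogeneous Populations

We now turn to distortions other than biases. It is enough to consider beliefs with two states, with reference distributions $q$ and $q'$, in which all other agents are reference agents. For a type $\phi$, write

$$L_x=\frac{q_x}{q'_x},\qquad K_x=\frac{\phi(q)_x}{\phi(q')_x}.$$

Call the pair $(q,q')$ *regular* if the numbers $L_x$ are distinct. This is exactly stochastic relevance. If the prior odds of the first state are $t$, evaluation $x$ changes them to $tL_x$ for a reference agent and to $tK_x$ for an agent of type $\phi$.

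### Minimal Mechanisms

An example with shared objects shows the obstacle. Let $q=(0.1,0.4,0.5)$ and $q'=(0.05,0.21,0.74)$, and let $\phi$ replace the evaluation by a uniform one with probability $0.3$. Consider agents who evaluated every object but the first as $3$, with priors chosen so that their posteriors on those objects are even. Their odds for the first object are as follows.

| Type | Evaluation of the first object | Odds |
|---|---|---|
| $\phi$ | 1 | 1.73 |
| $\mathrm{id}$ | 2 | 2.82 |
| $\mathrm{id}$ | 1 | 2.96 |

Report 1 would have to beat report 2 at both ends and lose in the middle. This is impossible because expected payments are linear in beliefs, a standard constraint in elicitation (Frongillo and Witkowski 2017). We show that every distortion other than a bias produces such a conflict.

Fix a minimal mechanism satisfying (T2) for $\Phi$, an agent $a$, one of her objects $o_1$, and a regular pair. A *version* of $a$ is a choice of a type in $\Phi$ and of prior odds. Two versions are *matched at $y$* if, after evaluating all of $a$'s other objects as $y$, they assign the same odds to every object other than $o_1$. This includes any objects that $a$ does not evaluate.

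**Lemma 2.** *Let two versions with prior odds $t,t'$ and likelihood ratios $A,A'$ be matched at $y$. If $A_x>A_z$, then $t'A'_x>tA_z$ and $t'A'_z<tA_x$.*

*Proof.* Given all states, the other agents' reports have the same law for both versions. The states are independent under either posterior. Consider the advantage of reporting $x$ rather than $z$ for $o_1$, while reporting $y$ elsewhere. For both versions it is the same function $D(u)$ of the odds $u$ for $o_1$, and it is affine in $u/(1+u)$.

By (T2), $D(tA_x)>0>D(tA_z)$, so $D$ is strictly increasing. By (T2) again, $D(t'A'_x)>0>D(t'A'_z)$. Both inequalities follow. □

These inequalities are most restrictive when two evaluations have nearly the same likelihood ratio. The next lemma connects any two distributions by two steps of that kind. It is where we need $n\ge3$.

**Lemma 3.** *Fix $x$ and a function $h:\Delta\to\mathbb R$. Suppose that*

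$$h(q)-h(q')\ge-\log(L_x/L_z)$$

*for every regular pair $(q,q')$ and every $z$ with $L_x>L_z$. Then $h$ is constant.*

*Proof.* Take any $q,q'\in\Delta$, any $\varepsilon>0$, and distinct $z,z'\ne x$. Consider the $r\in\Delta$ that satisfy

$$0<\log\frac{q_x/r_x}{q_z/r_z}<\varepsilon,\qquad 0<\log\frac{r_x/q'_x}{r_{z'}/q'_{z'}}<\varepsilon .$$

The first condition restricts $r_x/r_z$ and the second restricts $r_x/r_{z'}$. These ratios can be chosen independently, so such $r$ form a nonempty open set. The pairs $(q,r)$ and $(r,q')$ are regular for all $r$ outside finitely many hyperplanes, so we can choose $r$ in this set with both pairs regular.

Adding the hypothesis for the two pairs gives $h(q)-h(q')\ge-2\varepsilon$. Let $\varepsilon\to0$, and then exchange $q$ and $q'$. □

**Theorem 2.** *Suppose that a minimal mechanism satisfies (T2) for $\Phi$.*

1. *If it has shared objects, then $\Phi\subseteq\mathcal B$.*
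2. *If some agent evaluates only one object, then $\Phi=\{\mathrm{id}\}$.*
3. *If $\beta\circ\phi\in\Phi$ for all $\beta\in\mathcal B$ and $\phi\in\Phi$, then $\Phi=\mathcal B$, whatever the assignment of objects.*

*Proof.* Fix $\phi\in\Phi$ and a regular pair.

*Part 1.* For any $y$, the reference version with prior odds $1/L_y$ and the version of type $\phi$ with prior odds $1/K_y$ are matched at $y$. Lemma 2 gives

$$L_x>L_z\ \Longrightarrow\ \frac{K_x}{K_y}>\frac{L_z}{L_y}\ \text{ and }\ \frac{K_z}{K_y}<\frac{L_x}{L_y}. \tag{5}$$

Fix $x$ and $y$, and put $h(q)=\log\frac{\phi(q)_x\,q_y}{\phi(q)_y\,q_x}$. Whenever $L_x>L_z$, (5) gives

$$h(q)-h(q')=\log\frac{K_xL_y}{K_yL_x}>-\log\frac{L_x}{L_z}.$$

This holds for every regular pair, so $h$ is constant by Lemma 3. Keeping $y$ fixed and varying $x$, we obtain constants $b_x>0$ with $\phi(q)_x/\phi(q)_y=b_xq_x/q_y$ for all $q$. Hence $\phi=\beta_b$.

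*Part 2.* For an agent with one object, any two versions with the same prior are matched. Lemma 2 gives $K_x>L_z$ whenever $L_x>L_z$. By Lemma 3, $h(q)=\log(\phi(q)_x/q_x)$ is constant, so $\phi(q)_x=c_xq_x$. Since $\sum_xc_xq_x=1$ throughout $\Delta$, every $c_x$ equals $1$.

*Part 3.* There may now be objects that the agent does not evaluate. We therefore give both versions prior odds $1$ and match them through biases.

Replacing $\phi$ by $\beta_b\circ\phi$ divides every $K_w$ by

$$\bar K=\frac{\sum_w b_w\phi(q')_wK_w}{\sum_w b_w\phi(q')_w},$$

which is an average of the $K_w$ with arbitrary positive weights. Let $I_y(K)$ be the set of attainable values of $K_y/\bar K$. Its closure contains $1$. It contains all numbers slightly above $1$ if $K_y>\min K$, and all numbers slightly below $1$ if $K_y<\max K$. Define $I_y(L)$ in the same way.

If $I_y(K)$ and $I_y(L)$ intersect, then suitably biased versions of $\mathrm{id}$ and $\phi$ are matched at $y$. Dividing the inequalities of Lemma 2 by the common value $K_y/\bar K=L_y/\bar L$ gives (5) for this $y$.

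If $L_w$ is neither the largest nor the smallest ratio, then $I_w(L)$ is a neighborhood of $1$. So the two sets intersect, and (5) holds for $y=w$. Such a $w$ exists because $n\ge3$. Taking $z=y=w$ in (5) shows that $L_x>L_w$ implies $K_x>K_w$. Taking $x=y=w$ shows that $L_z<L_w$ implies $K_z<K_w$.

Consequently, if $y$ maximizes $L$, then $K_y>\min K$, and both sets contain all numbers slightly above $1$. If $y$ minimizes $L$, both contain all numbers slightly below $1$. Thus (5) holds for every $y$, and $\phi$ is a bias as in Part 1. Finally, $\mathcal B\subseteq\Phi$ because $\mathrm{id}\in\Phi$. □

Part 1 excludes the exchange of labels considered by Radanovic and Faltings (2015). It also excludes much milder differences. Examples are adding uniform noise with any positive probability, and $\phi(q)_x\propto q_x^\lambda$ for any $\lambda\ne1$. Honest reports do not depend on beliefs, so the theorem holds even if the agents share a prior that is unknown to the mechanism.

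The failure in Part 1 is not confined to exceptional beliefs. If $\phi$ is not a bias, Lemma 3 yields a regular pair and evaluations with $L_x>L_z$ and $K_x/K_y<L_z/L_y$. For continuous $\phi$, these inequalities hold on an open set of pairs. For every pair in this set and every $t$, (T2) fails for the reference version with odds $t$ or for the version of type $\phi$ with odds $tL_y/K_y$. Discarding a null set of beliefs therefore does not help.

### Mechanisms with Additional Reports

Now let each agent attach an arbitrary message to her evaluations, such as a prediction report or a description of her type. Honest behavior prescribes the true evaluations together with some message. We read (T2) as saying that a lie about exactly one object is strictly worse than honest behavior, whatever message accompanies the lie.

A belief must now also describe the beliefs of the peers. We only need the case where it is common knowledge among the peers that everyone is a reference agent, with distributions $(q,q')$ and prior odds $1$. The agent being scored may privately disagree about her own type and about the prior.

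The proof relies on a rigidity property of continuous functions.

**Lemma 4.** *Let $g:\mathbb R^n\to\mathbb R$ be continuous. Suppose that $g(\theta+v)\ne g(\theta)$ for all $\theta$ and all $v$ with distinct coordinates. Then $g(\theta)=G(\theta_i-\theta_j)$ for some $i\ne j$ and some strictly increasing $G$.*

*Proof.* The vectors with distinct coordinates form $n!$ open convex cones, one for each ordering. For each cone $C$, the difference $g(\theta+v)-g(\theta)$ has a constant sign on the connected set $\mathbb R^n\times C$. Call $C$ positive or negative accordingly. The cones $C$ and $-C$ have opposite signs.

Let $H$ be the union of the closures of the positive cones. If $v$ and $v'$ lie in positive cones and $v+v'$ has distinct coordinates, then $v+v'$ lies in a positive cone. By approximation, $H+H\subseteq H$. So $H$ is a closed convex cone, with $H\cup(-H)=\mathbb R^n$ and $H\ne\mathbb R^n$.

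It follows that $H\subseteq\{\lambda\ge0\}$ for some nonzero linear function $\lambda$. Every $v$ with $\lambda(v)>0$ lies outside $-H$, and hence in $H$. Thus $H=\{\lambda\ge0\}$.

The hyperplane $H\cap(-H)$ meets none of the open cones. It is therefore contained in the finite union of the hyperplanes $\{v_i=v_j\}$, and so equals one of them. Order $i,j$ so that $H=\{v_i\ge v_j\}$.

By continuity, $g(\theta+v)\ge g(\theta)$ for all $v\in H$. Hence $g$ is unchanged by shifts with $v_i=v_j$, which gives $g=G(\theta_i-\theta_j)$. Every positive value of $v_i-v_j$ is attained in a positive cone, so $G$ is strictly increasing. □

**Theorem 3.** *Let $n\ge4$. If a mechanism with shared objects and arbitrary additional messages satisfies (T2) for $\Phi$, then every continuous $\phi\in\Phi$ is a bias.*

*Proof.* We first show that for every regular pair, every $y$ and all $x\ne z$,

$$K_x/K_y\ne L_z/L_y. \tag{6}$$

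Otherwise, compare two versions of one agent. The first has type $\phi$ and prior odds $1/K_y$, and observed $(x,y,\dots,y)$. The second is a reference agent with prior odds $1/L_y$, and observed $(z,y,\dots,y)$. They have the same posterior on all states and the same belief about their peers, so they assign the same expected payment to every submission. By (T2), each strictly prefers her own honest submission to the other's, a contradiction.

For $\theta\in\mathbb R^n$, let $q(\theta)_x\propto e^{\theta_x}$. Fix $x\ne y$ and put

$$g_{xy}(\theta)=\log\frac{\phi(q(\theta))_x}{\phi(q(\theta))_y}.$$

The pair $(q(\theta+v),q(\theta))$ is regular exactly when $v$ has distinct coordinates, and it has $\log(L_z/L_y)=v_z-v_y$. By (6), Lemma 4 applies to $g_{xy}(\theta)-(\theta_z-\theta_y)$ for every $z\ne x$.

Taking $z=y$ gives $g_{xy}(\theta)=G(\theta_i-\theta_j)$. For each $z\notin\{x,y\}$ we then obtain

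$$G(\theta_i-\theta_j)-\theta_z+\theta_y=G_z(\theta_k-\theta_l), \tag{7}$$

where $G$ and $G_z$ are strictly increasing and $k,l$ may depend on $z$.

Suppose that $j\ne y$. If $i\ne z$, the left side of (7) is strictly increasing in $\theta_i$ and in $\theta_y$, and strictly decreasing in $\theta_j$ and in $\theta_z$. The right side increases in only one coordinate and decreases in only one, so $(i,j)=(y,z)$. Thus every $z\notin\{x,y\}$ satisfies $i=z$ or $(i,j)=(y,z)$. At most one such $z$ exists, whereas $n\ge4$ provides two. Hence $j=y$.

The function $g_{yx}=-g_{xy}$ is a strictly increasing function of $\theta_j-\theta_i$. The same argument applied to it gives $i=x$.

The left side of (7) is now $G(\theta_x-\theta_y)-\theta_z+\theta_y$. It is strictly increasing in $\theta_x$ and strictly decreasing in $\theta_z$, so $(k,l)=(x,z)$. It therefore does not depend on $\theta_y$, which means that $G(u)-u$ is constant. So $g_{xy}(\theta)-(\theta_x-\theta_y)$ is constant for all $x\ne y$, and $\phi$ is a bias. □

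Unlike the argument for minimal mechanisms, this one uses exact coincidences of posteriors. It relies on strictness being required at every stochastically relevant belief.

Combining Theorems 1, 2 and 3 gives the characterization.

**Theorem 4.** *Let $n\ge3$, and let $\Phi$ be any family of distortions that contains the identity. The following are equivalent.*

1. *Some minimal mechanism with finitely many agents and shared objects is strictly truthful for $\Phi$.*
2. *Pair Matching, with two objects and $n(n-1)+1$ agents, is strictly truthful for $\Phi$.*
3. *Every distortion in $\Phi$ is a bias.*

*If $n\ge4$ and all distortions in $\Phi$ are continuous, the word "minimal" can be dropped from the first statement.*

*Proof.* Theorem 1 shows that 3 implies 2, and 2 implies 1 directly. Part 1 of Theorem 2 shows that 1 implies 3. Theorem 3 gives the last claim. □

## Conclusion

We located the boundary of strict truthfulness between homogeneous and heterogeneous populations, for agents who distort a common distribution over at least three evaluations. For minimal mechanisms with shared objects and unrestricted stochastically relevant beliefs, this boundary is the Rasch model. Within it, two objects suffice, and the mechanism learns neither beliefs nor biases. Beyond it, no number of objects or agents makes every single-object lie costly.

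Three questions remain open. Our impossibility results use (T2), and more distortions might be tolerable if strictness were required only ex ante. When an agent evaluates several objects and is also scored using objects that she has not seen, we have treated only families closed under adding a bias. Finally, we have not optimized the number of agents, and in small groups the pair-mixed condition holds rarely, which makes the incentives weak.
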